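# Earliest Verdicts over Out-of-order Streams: Complete Monitors for Fragments of MTL with Freeze Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basin, Klaedtke, and Zălinescu monitor MTL↓, metric temporal logic with freeze quantifiers, over streams whose messages may be late, reordered, or lost. Their monitor is complete only relative to a three-valued approximation of the logic. It can withhold forever a verdict that the received messages already imply. We construct monitors that output each verdict as soon as it is implied, assuming uninterpreted predicates and messages that carry finite relations. They cover all formulas in which every temporal subformula has at most one free variable and no timing constraint occurs below an unbounded future connective. Neither restriction on the formula can be dropped. If, in addition, no timing constraint occurs below an unbounded past connective, then for a fixed formula it is in coNP, and can be coNP-hard, to decide whether a verdict is implied. If such a formula is propositional, $O(\log n)$ operations per message and per verdict suffice, where $n$ is the number of events received.

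## 1 Introduction

A monitor in a distributed system rarely sees a clean prefix of the system's behavior. Some reports overtake others, and some never arrive. Ideally, the monitor announces a verdict once all behaviors consistent with the reports agree on it. No sound monitor can answer earlier. A monitor that always answers this early is called *complete*.

Basin et al. [2019] handle out-of-order streams for the logic MTL↓. Their main theorem (Theorem 5.4) gives a weaker guarantee, *observational completeness*: a verdict is output when evaluating the formula in Kleene's three-valued logic yields a Boolean value. This evaluation can remain inconclusive forever although the verdict is certain (Example 3.2). They note that no monitor is complete for the whole logic. They also note that the automata used for complete in-order monitoring have no evident out-of-order counterpart (their Remark 3.13).

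In this paper, we strengthen observational completeness to completeness for large fragments of MTL↓, with both past and future connectives. A formula is *monodic* if each temporal subformula has at most one free variable. It is *local* if no timing constraint occurs below an unbounded connective, and *future-local* if none occurs below an unbounded future connective. It is *nonpunctual* if none of its intervals is a singleton. Table 1 summarizes the results. They assume uninterpreted predicates and finite reported relations. They assume no bound on the event rate, the delays, or the number of lost events.

| | local | future-local | nonpunctual | unrestricted |
|---|---|---|---|---|
| MTL | $O(\log n)$ per message and verdict | exists | polynomial time | fails |
| monodic MTL↓ | coNP-complete | exists | fails | fails |
| MTL↓ | fails | fails | fails | fails |

*Table 1. Sound and complete monitoring of a fixed formula. "Fails" means that some formula of the class has no such monitor. "coNP-complete" means that recognizing implied verdicts is in coNP for every formula of the class and coNP-hard for some.*

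Our construction reorders the monitor's knowledge. We cut time into windows and sort the events of each window by the fractional parts of their timestamps, an idea taken from time-bounded verification [Ouaknine et al. 2009]. For local propositional formulas, the implied verdicts then form a regular property of a finite word, and each message edits only a constant number of its symbols. For data values, we run one automaton per reported value and cross knowledge gaps by counting automata.

We make three contributions. First, we give a complete monitor for local MTL with logarithmic update time. Second, we give complete monitors for monodic future-local formulas and determine the complexity of the local case. Third, we settle the remaining entries of Table 1.

Section 2 fixes notation, and Section 3 states the results. Sections 4 and 5 construct the monitors without and with data values. Section 6 proves the lower bounds. Sections 7 and 8 discuss earlier work and conclude.

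## 2 Preliminaries

We use the logic and the stream model of Basin et al. [2019], which we summarize here.

*Intervals.* Time ranges over $\mathbb Q_{\ge0}$. Intervals in formulas are nonempty and have rational or infinite endpoints. After rescaling time, their finite endpoints are integers. Let $c(I)$ be the largest finite endpoint of $I$. We call $I$ *metric* if $c(I)>0$ and *punctual* if it is a singleton. A temporal connective is metric, punctual, or unbounded if its interval is.

*Timed Words.* Fix finite sets $P$ of predicate symbols and $R$ of registers. The data domain $D$ is countably infinite unless stated otherwise. A *letter* $(\sigma,\rho)$ gives a relation $\sigma(p)$ over $D$ for each $p\in P$ and a value $\rho(r)\in D$ for each $r\in R$. A *timed word* is an infinite sequence of letters with strictly increasing, unbounded timestamps. We identify a time point with its timestamp $t$ and write $(\sigma_t,\rho_t)$ for its letter.

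*The Logic.* Formulas of MTL↓ are given by
$$\varphi::=\mathsf t\mid p(\bar x)\mid{\downarrow^r}x.\,\varphi\mid\neg\varphi\mid\varphi\vee\varphi\mid\bullet_I\varphi\mid\bigcirc_I\varphi\mid\varphi\,\mathsf S_I\,\varphi\mid\varphi\,\mathsf U_I\,\varphi .$$
At a time point $t$ and under a valuation $\nu$:

- $p(\bar x)$ holds if $\nu(\bar x)\in\sigma_t(p)$.
- ${\downarrow^r}x.\,\alpha$ holds if $\alpha$ holds under $\nu[x\mapsto\rho_t(r)]$.
- $\bigcirc_I\alpha$ holds if the next time point $t'$ satisfies $\alpha$ and $|t'-t|\in I$.
- $\alpha\,\mathsf U_I\,\beta$ holds if some time point $t'\ge t$ with $|t'-t|\in I$ satisfies $\beta$, and all time points in $[t,t')$ satisfy $\alpha$.

The past connectives $\bullet_I$ and $\mathsf S_I$ are the mirror images, with $\bullet_I\alpha$ false at the first time point. We use the abbreviations $\Diamond_I$ (eventually), $\Box_I$ (always), and $\blacklozenge_I$ (once). The grammar has no equality and no other interpreted predicate. *MTL formulas* are those without variables.

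*Observations.* An *observation* consists of finitely many time points, each with a partial letter, and finitely many intervals called *gaps*. A partial letter defines $\sigma$ and $\rho$ on some predicate symbols and registers. Initially there are no time points, and $[0,\infty)$ is the only gap. Each *message* applies one of three transformations.

- (T1) A time $\tau$ in a gap becomes a time point with the empty partial letter. The gap is replaced by its nonempty parts below and above $\tau$.
- (T2) A bounded gap is removed.
- (T3) The partial letter of a time point is defined on more predicate symbols or registers.

We assume that reported relations are finite and listed explicitly.

A timed word $v$ is a *completion* of an observation $w$ if two conditions hold. Every time point of $w$ occurs in $v$, with a letter extending its partial letter. Every other time point of $v$ lies in a gap of $w$. (Basin et al. leave implicit that the time points of $w$ occur in $v$, but the proof of their Theorem 3.5 uses it.) The last gap is never removed, so completions always exist.

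*Automata.* Every sentence of monadic second-order logic (MSO) over $\omega$-words on a finite alphabet can be effectively translated into an equivalent Büchi automaton [Büchi 1962].

## 3 Complete Monitoring

We first recall the correctness requirements. We then state our results and establish a basic property of local formulas.

### 3.1 Correctness Requirements

The following is Definition 3.11 of Basin et al., specialized to one closed formula $\varphi$.

**Definition 3.1.** A verdict $(\tau,b)$ with $b\in\{\mathsf t,\mathsf f\}$ is *due* in $w$ if $\tau$ is a time point of $w$ and $\varphi$ has the value $b$ at $\tau$ in every completion of $w$. A *monitor* for $\varphi$ is an algorithm that outputs finitely many verdicts after each message. It is *sound* if it outputs only due verdicts. It is *complete* if, after each message, all due verdicts have been output.

The *verdict problem* of $\varphi$ asks whether a given verdict is due in a given observation. A sound and complete monitor exists iff this problem is decidable. Indeed, a decision procedure can be run on all time points after each message. Conversely, due verdicts stay due, since messages only remove completions. So a sound and complete monitor that is fed messages building $w$ outputs exactly the verdicts due in $w$.

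All verdicts of Basin et al.'s monitor are due, by their Theorem 3.12. A complete monitor therefore outputs each of them, and no later. It may output more.

**Example 3.2.** Let $\varphi=\Box_{[0,1]}\Diamond_{[9,11]}p$. Let $w$ have the time points $0$, $5$, and $10$, with $p$ true at $10$, and let $(0,5)$ be a gap. The verdict $(0,\mathsf t)$ is due, because $10-t\in[9,11]$ for all $t\in[0,1]$.

The three-valued semantics treats the gap as a single position. It makes $\Diamond_{[9,11]}p$ true there only if one time point has a distance in $[9,11]$ from the entire gap, which is impossible. If the messages about $(0,5)$ are lost, Basin et al.'s monitor never outputs a verdict for time $0$. ◁

### 3.2 Fragments and Results

**Definition 3.3.** A formula is

- *monodic* if each subformula with a temporal connective at its root has at most one free variable;
- *local* if no operand of an unbounded connective contains a metric connective;
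- *future-local* if no operand of an unbounded $\bigcirc$ or $\mathsf U$ contains a metric connective;
- *nonpunctual* if it contains no punctual connective.

Formulas with only bounded intervals are local, and so are formulas without metric connectives. Formulas whose future connectives are all bounded are future-local.

Since verdicts are produced for every time point, we leave off the outermost $\Box$ of a policy. The benchmark policies (P1), (P2), and (P4) of Basin et al. are then monodic and local, provided that the threshold test is reported as an ordinary predicate. Their propositional versions are local MTL formulas, and (P3′) is nonpunctual. Policy (P3) is not covered.

**Theorem 3.4.** *Let $\varphi$ be a closed MTL↓ formula.*

*(a) If $\varphi$ is monodic and future-local, then it has a sound and complete monitor.*

*(b) If $\varphi$ is monodic and local, then its verdict problem is in coNP.*

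*(c) If $\varphi$ is a local MTL formula, then it has a sound and complete monitor that uses space $O(n)$ and worst-case time $O((1+k)\log n)$ per message. Here $n\ge2$ bounds the number of time points so far, and $k$ is the number of verdicts that the message makes due. For finite $D$, this holds for all local MTL↓ formulas.*

*(d) If $\varphi$ is a nonpunctual MTL formula, then it has a sound and complete monitor whose time per message is polynomial in the size of the observation.*

*All these monitors can be computed from $\varphi$.*

The formula is fixed in all bounds. In (c), comparisons and arithmetic on timestamps, including rounding down, have unit cost. Each time point receives at most one verdict, so the amortized time in (c) is $O(\log n)$. Parts (b) and (d) refer to bit complexity, with timestamps written in binary.

By falling back on Basin et al.'s monitor for all other formulas, we obtain one monitor for MTL↓. It is sound and observationally complete on every formula, and complete on the formulas in (a) and (d). The next theorem shows what prevents further improvement.

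**Theorem 3.5.**

*(a) Each of the following classes contains a closed formula that has no sound and complete monitor:*

1. *future formulas with two variables whose only interval is $I$, for either choice $I=[0,1]$ or $I=[0,\infty)$;*
2. *nonpunctual future formulas with one variable;*
3. *MTL formulas with past and future connectives.*

*(b) For either choice of $I$, some formula with one variable whose only interval is $I$ has a coNP-hard verdict problem.*

*(c) A sound and complete monitor for $\Diamond_{\{1\}}p$ that inspects a new timestamp only by comparing it with thresholds needs $\Omega(\log n)$ comparisons for some message with $k=1$.*

*(d) Under the exponential time hypothesis, the degree of the polynomial in Theorem 3.4(d) cannot be made independent of $\varphi$.*

### 3.3 Properties of Local Formulas

The *horizon* $h(\psi)$ of a formula is the maximum, over the branches of its syntax tree, of the sum of the numbers $c(I)$ on the branch.

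Fix a local formula $\varphi$ with horizon $h$, a timed word, and a time point $\tau$. Call a time $t$ *near* if $|t-\tau|\le h$. The *clipped semantics* changes only the tests $|t'-t|\in I$ with metric $I$. If $t$ and $t'$ are both near, the test is performed as usual. Otherwise, it succeeds iff $I$ is unbounded.

**Lemma 3.6.** *The clipped and the ordinary value of $\varphi$ at $\tau$ coincide.*

*Proof.* We show by induction that the two semantics agree on each subformula $\psi$, under all valuations, at all $t$ with $|t-\tau|\le h-h(\psi)$. Only a temporal $\psi$, say with interval $I$, needs an argument.

The point $t$ is near. If $t'$ is not near, then $|t'-t|>h(\psi)\ge c(I)$, so $|t'-t|\in I$ iff $I$ is unbounded. Thus the tests of this connective at $t$ are answered correctly.

If $I$ is bounded, the operands matter only within distance $c(I)$ of $t$, where the induction hypothesis applies. If $I$ is unbounded, the operands contain no metric connective, and the two semantics agree on them everywhere. ∎

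## 4 Complete Monitoring in the Propositional Setting

In this section, we prove parts (c) and (d) of Theorem 3.4. Through Section 4.4, $\varphi$ is local with horizon $h$, and either $\varphi$ is an MTL formula or $D$ is finite. In both cases there are only finitely many relevant letters and valuations.

### 4.1 Main Procedure

Let $H=h+1$. The monitor stores three words, called *codes*, one for each offset $s\in\{0,H,2H\}$. Each code represents the current observation. Two fixed regular languages $K_{\mathsf t}$ and $K_{\mathsf f}$ identify the verdicts that are due and not yet output. The procedure `Find` returns a position whose marking puts the code into the given language, if there is one.

```
procedure CompleteMonitor(φ)
  create the three codes of the initial observation
  loop
    apply the next message to the three codes
    foreach s in {0, H, 2H} and b in {t, f} do
      while Find(code[s], K[b]) returns a time point τ do
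        output (τ, b)
        set the done bit of τ
```

### 4.2 Monitor State

The *nodes* of an observation are its time points together with the time $0$. The *label* of a node has three parts.

- The *status* is the node's partial letter. If $0$ is not a time point, its status is *open* when it lies in a gap and *void* otherwise.
- The *gap bit* says whether the open interval from the node to the next node, or to $\infty$, lies in a gap.
- The *done bit* says whether a verdict for the node has been output.

Let $L=3H$. The *windows* for the offset $s$ are the intervals $[jL-s,(j+1)L-s)$ with $j\in\mathbb N$. A time $t$ in the window starting at $a$ has the *row* $\lfloor t-a\rfloor$ and the *fraction* $t-\lfloor t\rfloor$. It is *central* if its row lies in $[H,2H)$. Each $t\ge0$ is central for exactly one offset, and its window then contains $[t-h,t+h]$.

The code for $s$ has one *block* for each window that contains a node, in the order of the windows. A block is the symbol $\#$ followed by the window's nodes, sorted by fraction and then by row. A node is written as its row, its label, and a *tie bit*. The tie bit says whether the node has the same fraction as the preceding symbol, where $\#$ has fraction $0$. The code is thus a word of length $O(n)$ over a fixed finite alphabet.

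**Example 4.1.** Let $L=6$ and $s=0$. The nodes $0$, $0.7$, $2.2$, $3.2$, $3.9$, and $13.5$ appear in the order
$$\#\quad 0\quad 2.2\quad 3.2\quad 0.7\quad 3.9\quad\#\quad 13.5 .$$
The tie bit is set for $0$ and $3.2$. The window $[6,12)$ contributes nothing. ◁

### 4.3 Correctness

The key fact is that the code determines the due verdicts in a regular way. We prove it in Section 4.4.

**Lemma 4.2.** *For $b\in\{\mathsf t,\mathsf f\}$, one can compute from $\varphi$ a regular language $K_b$ with the following property. A code of $w$ with one marked symbol is in $K_b$ iff that symbol is a central time point $\tau$, its done bit is unset, and $(\tau,b)$ is due in $w$.*

We also need a standard data structure [Frandsen et al. 1997; Losemann and Martens 2014].

**Lemma 4.3.** *For a fixed regular language $K$, a word of length $n$ can be stored in space $O(n)$ so that inserting a symbol, changing a symbol, and `Find` each take time $O(\log n)$.*

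*Proof.* Let $\mu$ be a morphism into a finite monoid that recognizes $K$. Keep the symbols at the leaves of a balanced binary tree. A vertex spanning the factor $x$ stores $\mu(x)$. It also stores the set $S(x)$ of images of the copies of $x$ with one marked position. Since
$$S(xy)=S(x)\mu(y)\cup\mu(x)S(y),$$
a vertex is recomputed from its children in constant time. An update affects $O(\log n)$ vertices.

`Find` fails if $S$ at the root is disjoint from $\mu(K)$. Otherwise it descends, keeping the images $\lambda$ and $\lambda'$ of the words to the left and right of the current factor $x$. It always moves to a child for which $\lambda S(x)\lambda'$ meets $\mu(K)$. ∎

*Proof of Theorem 3.4(c).* Store each code as in Lemma 4.3, with search keys (window, fraction, row), where $\#$ has row $-1$.

A transformation (T1) at $\tau>0$ inserts one node and possibly one $\#$, and it may change the next symbol's tie bit. Transformations (T1) at $0$ and (T3) change one label. A transformation (T2) changes the label of the gap's left endpoint. So a message causes $O(1)$ updates.

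Every time point is central in exactly one code. By Lemma 4.2, the while loops therefore output exactly the due verdicts that have not been output before. They use $O(1+k)$ operations of Lemma 4.3. ∎

### 4.4 Reduction to Finite Automata

We describe completions by inserting symbols into the code. Definition 4.4 and Lemma 4.5 do not inspect partial letters, so they apply to every local formula and every $D$.

**Definition 4.4.** An *extension* of a code is an $\omega$-word obtained as follows. Insert finitely many *new* symbols between consecutive *old* ones, and append infinitely many. A new symbol is $\#$ or a row number. Call the symbols other than $\#$ *points*, and give each point two more bits, *joined* and *present*.

Each $\#$ starts a block. Each $\#$, and each point that is not joined, starts a *column*. Let $\prec$ order the points lexicographically by block, row, and column. We require:

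- (E1) New symbols $\#$ occur infinitely often, and only after the last old symbol. Every block contains a point.
- (E2) Rows strictly increase within each column.
- (E3) An old point has its tie bit set iff it shares its column with the preceding old symbol.
- (E4) Each new point has an old point below it in $\prec$, and the greatest such point has its gap bit set.
- (E5) A void node is not present, an open node may or may not be, and all other points are present.

Suppose that we assign increasing windows to the blocks. Suppose also that we assign increasing rational fractions in $[0,1)$, starting with $0$, to the columns of each block. Each point then receives a time, namely window start plus row plus fraction, and $\prec$ is the order of these times.

The extension *describes* a set $T$ if, for some such assignment, every old point receives its original time and $T$ is the set of times of the present points.

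**Lemma 4.5.** *Consider a code of $w$ in which a central time point $\tau$ is marked.*

1. *Every extension describes the set of time points of some completion of $w$.*
2. *For every completion, there is a completion with the same value of $\varphi$ at $\tau$ whose set of time points is described by an extension.*
3. *In an extension that describes $T$, the order of $T$ and the clipped tests of $\varphi$ are defined by MSO formulas that depend only on $\varphi$.*

*Proof.* (1) Give the old blocks their windows and the new blocks the subsequent ones. By (E3), two old symbols of a block share a column iff they have the same fraction. So the columns with old symbols have prescribed, strictly increasing fractions, starting with $0$. Since $\mathbb Q$ is dense, the other columns can be given fractions in the required order.

By (E2), distinct points receive distinct times. By (E4) and (E5), the present points comprise all time points of $w$ and otherwise lie in gaps. By (E1), their times form an unbounded set that is finite in every window. Any choice of letters extending the partial letters gives a completion.

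(2) Let $W<W'$ be windows that contain nodes, with no node in the windows between them. Suppose that the completion has time points in those intermediate windows. They are finitely many, and they lie in the gap that follows the last node of $W$. They are not near, because all near times lie in the window of $\tau$.

Move them, in order, so close to the right end of $W$ that they follow all nodes and time points already in $W$. If $\tau\in W$, let them also follow $\tau+h$. This is possible because $W$ is right-open and contains $\tau+h$. The moved points stay in the same gap and are still not near. The sequence of letters and the near timestamps are unchanged. Hence the clipped value at $\tau$ is unchanged, and by Lemma 3.6 so is the ordinary value.

Do this for all such pairs $W,W'$. Then list all nodes and time points window by window, sorted by fraction and row. The result is an extension that describes the new set of time points.

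(3) Sharing a block or a column is definable, and there are finitely many rows, so $\prec$ is definable. Within a block, the time difference of two points is their row difference plus some $\delta\in(-1,1)$. The order of their columns gives the sign of $\delta$. This defines every comparison of the difference with a fixed integer. All near points lie in the block of $\tau$, so nearness and the clipped tests are definable. ∎

*Proof of Lemma 4.2.* Annotate each present point of an extension with a letter, which must extend the point's partial letter if it has one. Conditions (E1)–(E5) are MSO-definable. By Lemma 4.5(3) and induction on the formula, so is the clipped value of each subformula under each of the finitely many valuations. Hence some Büchi automaton accepts exactly the annotated extensions in which $\varphi$ has the clipped value $\neg b$ at the marked point.

Convert it into a finite automaton on marked codes. Transitions on new symbols become $\varepsilon$-transitions. Transitions on old symbols forget the added bits and letters. A state is final if some infinite sequence of new symbols is accepted from it.

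Suppose that the marked symbol is a central time point $\tau$. By Lemmas 3.6 and 4.5, the finite automaton accepts iff some completion gives $\varphi$ the value $\neg b$ at $\tau$, that is, iff $(\tau,b)$ is not due. We obtain $K_b$ by complementing its language and imposing the conditions on the marked symbol. ∎

### 4.5 Nonpunctual Formulas

We use the following result. For every nonpunctual MTL formula with past and future connectives, one can construct a Büchi timed automaton with integer constants that accepts exactly the timed words satisfying the formula at their first time point [Ho et al. 2025]. Ho et al. use strict connectives, which define ours. They also start words at time $0$, a convention that we remove by starting the clocks at the first letter.

*Proof of Theorem 3.4(d).* Let $\mathcal B$ be such an automaton for $\Diamond(\mathit{mark}\wedge\varphi)$ or for $\Diamond(\mathit{mark}\wedge\neg\varphi)$, where $\Diamond$ has the interval $[0,\infty)$. It suffices to decide in polynomial time whether $\mathcal B$ accepts a completion in which the fresh proposition $\mathit{mark}$ holds exactly at $\tau$.

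Let $0=f_0<\dots<f_{m-1}$ be the fractions of the nodes. Consider the increasing piecewise linear bijection that maps $j+f_i$ to $j+i/m$ for all $j\in\mathbb N$. It commutes with adding integers, so it preserves acceptance. Apply it, and multiply all times and constants by $m$. The nodes are now integers, and the constants of $\mathcal B$ are $O(m)$.

Add a clock that is reset at each integer time and a clock that enforces strictly increasing timestamps. The number of clocks is fixed, so the region graph [Alur and Dill 1994] has polynomial size. Region equivalence is a time-abstract bisimulation over $\mathbb Q$ as well, so paths in this graph correspond to runs with rational timestamps.

Each unit interval $[j,j+1)$ has one of constantly many types. The type records whether $(j,j+1)$ lies in a gap. It also records whether $j$ is a time point (with which partial letter, and whether marked), lies in a gap, or neither. For each type, a graph search gives the Boolean matrix that relates the regions at time $j$ to those reachable at time $j+1$.

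Up to the last node, the sequence of types consists of $O(n)$ runs of equal types. We compute the product of their matrices by repeated squaring. Finally, we test whether some reached region has an accepting continuation that reads infinitely many letters, all unmarked, and passes infinitely many integer times. This is a Büchi emptiness test on the region graph. ∎

## 5 Complete Monitoring with Data Values

We now prove parts (a) and (b) of Theorem 3.4. A gap may hide any number of unknown data values, so the alphabet is no longer finite. We first reduce the problem to conditions on one value at a time, and then decide these conditions.

In Sections 5.1 and 5.2, we fix a monodic local formula $\varphi$, an observation $w$ with a time point $\tau$, and a truth value $b$. We ask whether *some* completion gives $\varphi$ the value $b$ at $\tau$. By Lemma 3.6, we may use the clipped semantics throughout. Let $A\subset D$ be the set of values occurring in $w$, or an arbitrary singleton if there are none.

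### 5.1 Reduction to Tracks

A completion is *normal* if there are pairwise distinct values $e_{t,r}\notin A$, one for each time point and register, such that $\rho_t(r)\in A\cup\{e_{t,r}\}$.

**Lemma 5.1.** *For every completion, there is a normal completion with the same time points and the same value of $\varphi$ at $\tau$.*

*Proof.* Choose distinct values $e_{t,r}\notin A$. Define $\pi:D\to D$ by $\pi(e_{t,r})=\rho_t(r)$ whenever $\rho_t(r)\notin A$, and let $\pi$ fix all other values. Replace each register value $\rho_t(r)\notin A$ by $e_{t,r}$, and each relation by its componentwise preimage under $\pi$.

The map $\pi$ fixes $A$ and maps $D\setminus A$ into itself. So nothing reported in $w$ changes. By induction, a formula holds in the new word under $\nu$ iff it holds in the old word under $\pi\circ\nu$. The atomic case uses the absence of equality. ∎

The *view* of a value $d$ in a letter $(\sigma,\rho)$ has two parts. The first is the set of registers that hold $d$. The second is the set of facts $p(\xi_1,\dots,\xi_\ell)$, with $\xi_i\in R\cup\{\star\}$, that are true when $\star$ denotes $d$ and each $r$ denotes $\rho(r)$. The number of possible views is a constant.

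A *track* assigns a view to each time point. In a timed word, each value $d$ has a track $z^d$.

A *guess* $\gamma$ assigns a truth value $\gamma_t(r,\psi)$ to each time point $t$, register $r$, and temporal subformula $\psi$ with a free variable. It is *correct for* $\psi$ if $\gamma_t(r,\psi)$ is always the value of $\psi$ at $t$ with its variable set to $\rho_t(r)$.

Given a track $z$ and a guess $\gamma$, we define $\mathrm{val}(\psi,t,\eta)$, where $\eta$ maps the free variables of $\psi$ into $R\cup\{\star\}$.

- An atom $p(\bar x)$ is true iff the view $z_t$ contains the fact $p(\eta(\bar x))$.
- The Boolean cases are as usual, and $\mathrm{val}({\downarrow^r}x.\,\alpha,t,\eta)=\mathrm{val}(\alpha,t,\eta[x\mapsto r])$.
- If $\psi$ is temporal and $\eta$ maps its free variable to $r\in R$, the value is $\gamma_t(r,\psi)$.
- If $\psi$ is temporal and is closed or has its variable mapped to $\star$, we apply the clipped semantics of its connective to the values of the operands under $\eta$.

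The last two cases are exhaustive because $\varphi$ is monodic. The track $z$ is *good* for $\gamma$ if

- (G1) $\gamma_t(r,\psi)=\mathrm{val}(\psi,t,\star)$ for all temporal $\psi$ with a free variable, whenever $z_t$ lists the register $r$, and
- (G2) $\mathrm{val}(\varphi,\tau,\emptyset)=b$.

**Lemma 5.2.** *Consider a completion of $w$.*

1. *If $\varphi$ has the value $b$ at $\tau$, then every track $z^d$ is good for the correct guess.*
2. *Suppose that, for some guess, $z^d$ is good for all $d\in A$ and all $d$ ever held by a register. Then $\varphi$ has the value $b$ at $\tau$.*

*Proof.* Suppose that $\gamma$ is correct for all temporal subformulas of $\psi$ with a free variable. A structural induction gives the following.

$(*)$ On the track $z^d$, $\mathrm{val}(\psi,t,\eta)$ is the value of $\psi$ at $t$ when $\star$ denotes $d$ and each $r$ denotes $\rho_t(r)$.

Indeed, the evaluation moves to other time points only when no free variable refers to a register. The valuation denoted by $\eta$ is then the same at all time points. If $\psi$ is temporal and its variable is mapped to $\star$, the guess for $\psi$ itself is not consulted. In that case $(*)$ needs correctness only for the proper subformulas of $\psi$.

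Part 1 is immediate from $(*)$. For part 2, we show by induction that $\gamma$ is correct. Assume that it is correct for the proper subformulas of a temporal $\psi$. Then (G1) and $(*)$, applied to $d=\rho_t(r)$, show that $\gamma_t(r,\psi)$ is correct. Finally, (G2) and $(*)$ for any $d\in A$ give the claim. ∎

It remains to say when tracks fit together into letters. A *skeleton* at $t$ is a letter over the finite domain $A\uplus\{e_r:r\in R\}$ with $\rho(r)\in A\cup\{e_r\}$ for all $r$. It must extend the partial letter reported at $t$, if there is one. A skeleton at $t$ determines:

- the view $z^d_t$ of each $d\in A$;
- a partial map $N_t$, which gives the view of $e_r$ for each $r$ with $\rho(r)=e_r$;
- the set $O_t$ of views that one additional value can receive when tuples containing it are added to relations not reported at $t$.

**Lemma 5.3.** *Let $T$ be the set of time points of a completion. Some completion with time points $T$ gives $\varphi$ the value $b$ at $\tau$ iff there are a guess and a skeleton at each $t\in T$ such that:*

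- *(S1) the track $z^d$ is good for each $d\in A$;*
- *(S2) whenever $N_t(r)$ is defined, there is a good track $z$ with $z_t=N_t(r)$ and $z_{t'}\in O_{t'}$ for all $t'\neq t$.*

*Proof.* Given such a completion, make it normal and take the correct guess. Restrict the letter at $t$ to $A\cup\{e_{t,r}:r\in R\}$, and rename $e_{t,r}$ to $e_r$. This is a skeleton. By Lemma 5.2(1), all tracks are good, which gives (S1). At $t'\neq t$, the value $e_{t,r}$ occurs in no register and in no reported relation. So its track witnesses (S2).

Conversely, choose distinct values $e_{t,r}\notin A$. At each $t$, start with the skeleton, with $e_r$ renamed to $e_{t,r}$. For each pair $(t,r)$ in (S2) and each $t'\neq t$, add at $t'$ the tuples that give $e_{t,r}$ the view required by its track.

These tuples contain $e_{t,r}$, which no register holds at $t'$. Hence they do not affect the view of any other value. No reported relation changes either. We obtain a completion in which all values in $A$ and all register values have good tracks, and Lemma 5.2(2) applies. ∎

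### 5.2 Algorithmic Details

*Proof of Theorem 3.4(b).* We show that the existence of a completion with the value $b$ at $\tau$ is in NP.

*Automata.* Take the code of $w$ in which $\tau$ is central. Mark $\tau$, and omit the partial letters from the labels. Annotating the present points of an extension with $\gamma_t$, $N_t$, and $O_t$ gives an $\omega$-word $y$ over an alphabet independent of $w$.

By Lemma 4.5(3), goodness of a track is MSO-definable over $y$. A track is a fixed-size tuple of sets of positions, so MSO can quantify over tracks. We thus obtain two Büchi automata that depend only on $\varphi$ and $b$. The automaton $\mathcal G$ checks that $y$ is an annotated extension satisfying (S2). The automaton $\mathcal V$ reads $y$ together with a track and checks that the track is good.

Form the product of $\mathcal G$ with one copy of $\mathcal V$ for each $d\in A$. A step reads a symbol of $y$ and one view per copy. At a present point, we require that these views, $N_t$, and $O_t$ come from a single skeleton. At other symbols the views are ignored. By Lemmas 4.5 and 5.3, the desired completion exists iff the product has a run in which every component accepts and the old symbols spell the code.

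*Certificate.* For each old symbol, guess the step that reads it. This comprises the annotation, the skeleton, and the product states before and after the step. Arities are fixed, so the guess has polynomial size and can be checked in polynomial time. We also check that the first state is initial. Two conditions remain.

1. Consecutive guessed steps are connected by finitely many steps on new symbols.
2. After the last guessed step, there is an infinite run on new symbols in which every component accepts.

*Steps on new symbols.* Nothing is reported at a new point, so these steps are invariant under permutations of $A$. A proposed step can be checked in polynomial time. The views and $N_t$ prescribe the registers and the truth values of certain tuples. Build the skeleton containing exactly the tuples prescribed to be true, and compare its views, $N_t$, and $O_t$ with the given ones. Unprescribed tuples influence none of these data.

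*Counting.* For condition 1, tag each copy of $\mathcal V$ with the state that it must reach. Record only the state of $\mathcal G$ and the number of copies with each pair (state, tag). There are polynomially many such records.

To find the successors of a record, try all symbols and all transitions of $\mathcal G$. For each, try all ways of dividing the number $|A|$ among the constantly many pairs (transition of $\mathcal V$, tag). These are polynomially many choices, and each is tested on one representative step.

By invariance under permutations, a step between records can be performed from every tagged product state that has the first record. So the paths between records are exactly the images of runs. Condition 1 holds iff we can reach the record in which $\mathcal G$ has its target state and each copy's state equals its tag.

For condition 2, replace the tags by one flag per component, including $\mathcal G$. A flag is set when its component visits an accepting state, and all flags are cleared after all have been set. The condition holds iff some reachable cycle passes through a record with all flags set.

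Both conditions are therefore decidable in polynomial time. ∎

All constructions above are effective. So the verdict problem remains decidable when the monodic local formula is part of the input.

### 5.3 Unbounded Past

*Proof of Theorem 3.4(a).* Let $\varphi$ be monodic and future-local. Given $\tau$, choose an integer $B>\tau+h(\varphi)$. Consider the unbounded past connectives that do not lie below an unbounded future connective. Replace the interval $I$ of each of them by $I\cap[0,B]$.

Above such a connective, only bounded connectives move forward in time. When $\varphi$ is evaluated at $\tau$, the connective therefore matters only at times up to $\tau+h(\varphi)$. From these times, every distance into the past is less than $B$. So the replacement preserves the value at $\tau$ in every timed word.

Each remaining unbounded connective is a future connective or lies below an unbounded future connective. Its operands thus contain no metric connective. The new formula is monodic and local, and Section 5.2 decides its verdict problem. ∎

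## 6 Lower Bounds

In this section, we prove Theorem 3.5. We treat the existence of monitors first and their complexity afterwards. All freeze quantifiers use the same register.

### 6.1 Nonexistence of Complete Monitors

We use a routine reformulation of the halting problem. Let $\Theta$ be a finite set containing the symbols $\mathit{blank}$ and $\mathit{halt}$, and let $g:\Theta^3\to\Theta$. For $u\in\Theta^*$ and $m\ge|u|\ge3$, the *$(u,m)$-sequence* is given by
$$a_0\cdots a_{m-1}=u\,\mathit{blank}^{\,m-|u|},\qquad a_{i+m}=g(a_i,a_{i+1},a_{i+2}).$$
Call $u$ *halting* if this sequence contains $\mathit{halt}$ for some $m$.

**Lemma 6.1.** *For some fixed $\Theta$ and $g$, it is undecidable whether $u$ is halting.*

*Proof.* Fix a deterministic Turing machine with an undecidable halting problem that never leaves its one-way infinite tape. Let $\Theta$ consist of the cell contents, with or without the head and state, together with a separator $\S$ and $\mathit{halt}$. Let $g$ compute the next content of the middle cell. The separator is permanent, a head moving onto it disappears, and a halted head becomes $\mathit{halt}$.

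Let $u$ be $\mathit{blank}\,\S$ followed by an initial configuration. Since $a_{j+m-1}=g(a_{j-1},a_j,a_{j+1})$, the word $a_1a_2\cdots$ lists the successive configurations on $m-2$ cells, separated by $\S$. If the head leaves these cells, no head occurs again. So $u$ is halting iff the machine halts. ∎

*Proof of Theorem 3.5(a).* Use the symbols of $\Theta$ and $\mathit{end}$ as propositions. The observation $w_u$ has the time points $i/|u|$ for $0\le i<|u|$. They spell $u$, with exactly one symbol true at each, and $\mathit{end}$ is true exactly at the last of them. Nothing else is reported, and only the final gap remains.

For each class, we give a formula that is true at $0$ in some completion of $w_u$ iff $u$ is halting. Then $(0,\mathsf f)$ is due iff $u$ is not halting, so the verdict problem is undecidable.

Let $\mathit{one}$ say that exactly one symbol of $\Theta$ holds. Let $t_0,t_1,\dots$ be the time points of a completion. Write $i\leadsto j$ if the register value at $t_i$ satisfies the unary predicate $p$ at $t_j$.

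*Class 1.* All connectives carry the interval $I$. Let $\odot\alpha=\neg\bigcirc\neg\alpha$, and define
$$\begin{aligned}\chi={}&\Box\mathit{one}\ \wedge\ \Diamond\mathit{halt}\ \wedge\ \big({\downarrow}x.\,\Box(\mathit{end}\to\bigcirc(\mathit{blank}\ \mathsf U\ p(x)))\big)\\ &\wedge\ \Box\bigwedge_{a,a',a''\in\Theta}\Big(a\wedge\bigcirc a'\wedge\bigcirc\bigcirc a''\to{\downarrow}x.\,\Box\big(p(x)\to g(a,a',a'')\big)\Big).\end{aligned}$$
Our formula is
$$\chi\ \wedge\ \Box\,{\downarrow}x.\odot{\downarrow}y.\,\Box\big(p(x)\to\odot p(y)\big).$$

Suppose that it holds at $0$, and let $J=\{j:t_j\in I\}$. This is an initial segment, and all distances between its time points lie in $I$. The third conjunct of $\chi$ gives some $m\ge|u|$ with $0\leadsto m$ and blanks at the positions $|u|,\dots,m-1$. By induction, the added conjunct gives $i\leadsto i+m$ whenever $i+m\in J$. By the fourth conjunct of $\chi$, the symbols on $J$ then agree with the $(u,m)$-sequence. They include $\mathit{halt}$.

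Conversely, label a completion with a $(u,m)$-sequence that contains $\mathit{halt}$, and make $\mathit{end}$ false at all new time points. Place position $m$ and the first $\mathit{halt}$ before time $1$. Use distinct register values, and let $i\leadsto j$ iff $j=i+m$. All conjuncts hold.

*Class 2.* From now on, omitted intervals are $[0,\infty)$, also in $\chi$. Let $\mathit{first}(\alpha)=\Diamond_{[0,1]}\alpha\wedge\neg\Diamond_{[0,1)}\alpha$. It says that the first occurrence of $\alpha$ is exactly one time unit away. Our formula is
$$\chi\ \wedge\ \Box\,{\downarrow}x.\,\Big(\mathit{first}(p(x))\wedge\bigcirc\mathit{first}(q(x))\wedge\Box\big(p(x)\leftrightarrow\bigcirc q(x)\big)\Big).$$

Suppose that it holds at $0$, and let $f(i)$ be the least $j\ge i$ with $i\leadsto j$. Then $t_{f(i)}=t_i+1$. For the value $x$ frozen at $i$, the first position after $i$ that satisfies $q(x)$ is $f(i)+1$. Hence $t_{f(i)+1}=t_{i+1}+1=t_{f(i+1)}$.

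It follows that $i\leadsto i+m$ for all $i$, where $m=f(0)$. We have $m\ge|u|$ because $t_m=1$. By the minimality of $m$ and the third conjunct of $\chi$, the positions $|u|,\dots,m-1$ are blank. As before, $u$ is halting.

For the converse, use the labels and data of Class 1, with timestamps satisfying $t_{i+m}=t_i+1$. Let the value frozen at $i$ satisfy $q$ exactly at position $i+m+1$.

*Class 3.* We follow the encoding of Alur and Henzinger [1993]. The formula $\mathit{early}=\blacklozenge_{[0,1)}\neg\bullet\mathsf t$ holds exactly before time $1$. Our formula is
$$\begin{aligned}&\Box\mathit{one}\wedge\Diamond\mathit{halt}\wedge\Box(\mathit{early}\vee\blacklozenge_{\{1\}}\mathsf t)\wedge\Box\big(\mathit{end}\to\bigcirc\Box(\mathit{early}\to\mathit{blank})\big)\\ &\wedge\ \Box\bigwedge_{a,a',a''\in\Theta}\big(a\wedge\bigcirc a'\wedge\bigcirc\bigcirc a''\to\Diamond_{\{1\}}g(a,a',a'')\big).\end{aligned}$$
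It forces the set of time points to be closed under adding $1$ and, from time $1$ on, under subtracting $1$. If $m$ time points lie in $[0,1)$, then $t_{i+m}=t_i+1$. The symbols thus form the $(u,m)$-sequence, which contains $\mathit{halt}$. Conversely, such a sequence with such timestamps satisfies the formula. ∎

### 6.2 Complexity

*Proof of Theorem 3.5(b).* With the interval $I$ on both temporal connectives, consider
$$\Box\Big(\mathit{clause}\to{\downarrow}x.\ (\neg\mathit{end})\ \mathsf U\ \big((p^+(x)\wedge q)\vee(p^-(x)\wedge\neg q)\big)\Big).$$
Given a propositional formula in conjunctive normal form, create time points in $[0,1)$, starting at $0$. There is one for each clause, then one for each variable, and then a final one. Only the final gap remains.

The proposition $\mathit{clause}$ is true exactly at the clause points, where the register holds the clause's number. The proposition $\mathit{end}$ is true exactly at the final point. At a variable's point, $p^+$ and $p^-$ list the clauses in which the variable occurs positively and negatively. Both are empty at the other points. The proposition $q$ is never reported.

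The values of $q$ at the variable points form an assignment. The until formula holds at a clause point iff this assignment satisfies the clause. New time points impose no condition if $\mathit{clause}$ is false there. So $(0,\mathsf f)$ is due iff the given formula is unsatisfiable. ∎

*Proof of Theorem 3.5(c).* Take the time points $0$, $1$, and $2$ with $p$ false, and $m$ time points in $(1,2)$ with $p$ true. Let the gaps be $(0,1)$ and $(2,\infty)$.

A message that adds $\tau\in(0,1)$ makes exactly one verdict due. It is $(\tau,\mathsf t)$ if $\tau+1$ is a time point, and $(\tau,\mathsf f)$ otherwise. The values of $\tau$ that produce a given sequence of comparison results form an interval, and at least $2m+1$ such intervals are needed. So some $\tau$ requires at least $\log_3(2m+1)$ comparisons. ∎

*Proof of Theorem 3.5(d).* For $\ell\ge2$, let $\varphi_\ell$ be the conjunction of the following formulas, for all distinct $i,j\in\{1,\dots,\ell\}$:
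$$\Diamond_{[0,1)}p_i,\qquad\Box\big(p_i\to\Diamond_{(0,1]}p_i\wedge\neg\Diamond_{(0,1)}p_i\big),$$
$$\Box\Big(\mathit{start}\to\neg\big(\Diamond_{[0,1)}(p_i\wedge q)\wedge\Diamond_{[0,1)}(p_j\wedge q')\big)\Big).$$

Take a graph on $\{0,\dots,N-1\}$ with $N\ge2$. Enumerate its ordered nonadjacent pairs, including pairs of equal vertices, as $(u_m,u'_m)$ for $m<M$. Create the time points $m+u/N$ for all $m<M$ and $u<N$, and leave only the final gap. At such a point, $\mathit{start}$ holds iff $u=0$, $q$ holds iff $u=u_m$, and $q'$ holds iff $u=u'_m$. The $p_i$ are not reported.

If a completion satisfies $\varphi_\ell$ at $0$, each $p_i$ selects a vertex in $[0,1)$ and repeats it with period $1$. By the last conjuncts, the selected vertices form an $\ell$-clique. Conversely, a clique yields such a completion, by continuing periodically with $\mathit{start}$ false. So $(0,\mathsf f)$ is due iff there is no $\ell$-clique.

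The observation takes $O(N^3)$ messages. A degree independent of the formula would thus give a constant $C$ such that $\ell$-clique is decidable in time $O(N^C)$ for every $\ell$. Now 3-colorability of a graph with $V$ vertices reduces to $\ell$-clique on at most $\ell\cdot3^{\lceil V/\ell\rceil}$ vertices. It would therefore be decidable in time $O(2^{\varepsilon V})$ for every $\varepsilon>0$. This contradicts the exponential time hypothesis [Cygan et al. 2015, Chapter 14]. ∎

## 7 Related Work

We group earlier work by the kind of verdict, the treatment of data, and the algorithmic techniques.

*Out-of-order Monitoring.* The model, the logic, and both notions of completeness are due to Basin et al. [2019]. Their impossibility argument takes the formula as input, whereas each formula in Theorem 3.5(a) is fixed. POLIMON [Klaedtke 2024] implements their semantics, and TimelyMon [Reese et al. 2024] processes out-of-order events for a first-order logic. Neither is designed to be complete in the sense of Definition 3.1.

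*Complete Verdicts.* The difference between the two notions parallels that between compositional and thorough three-valued semantics [Bruns and Godefroid 2000]. Bauer et al. [2011] give complete in-order monitors for LTL and a timed variant. Kallwies et al. [2022] compute verdicts at every position of an untimed in-order trace with uncertain letters.

The closest timed work is by Cimatti et al. [2024]. They monitor nonpunctual propositional specifications under partial observations that can express gaps. Decidability in Theorem 3.4(d) essentially follows from their approach and the translation of Ho et al. [2025], and we add only the polynomial bound. Their setting has neither punctual intervals nor freeze quantifiers. Ryzhikov et al. [2019] prove an NL bound on the data complexity of nonpunctual ontology-mediated queries, where all timestamps are known.

*Data Values.* Monodicity, and the idea of following each value along its own run, come from Hodkinson et al. [2000]. Demri et al. [2007] study freeze quantifiers with equality, and Artale et al. [2025] study monodic logics with non-rigid constants. These works concern satisfiability. Bauer et al. [2013] give an anticipatory in-order monitor for an undecidable first-order logic, where completeness is unattainable. Our counting of identical automata follows German and Sistla [1992].

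*Techniques.* Ouaknine et al. [2009] stack unit intervals to decide metric logics over one bounded time domain. We apply stacking to all windows of an unbounded, partially known stream, in a form that each message changes only locally. Lemma 4.3 is known from dynamic word problems. Amarilli et al. [2026] study out-of-order membership in regular languages, where the word's length is known and the answer is required only at the end.

## 8 Conclusion

For monodic future-local MTL↓ formulas, a monitor can output every verdict as soon as an out-of-order stream implies it. For local propositional formulas, this costs logarithmic time per message and verdict. A second free variable, or timing constraints below unbounded future connectives, can make complete monitoring impossible.

Our results have three limitations. The constants depend on automata obtained from MSO formulas and may be very large, and we have not implemented the monitors. We give no complexity bound for future-local formulas in general. Finally, Lemma 5.1 relies on the absence of equality, so interpreted predicates need further ideas.

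## References

- R. Alur and D. L. Dill. 1994. A theory of timed automata. *Theoret. Comput. Sci.* 126(2).
- R. Alur and T. A. Henzinger. 1993. Real-time logics: Complexity and expressiveness. *Inf. Comput.* 104(1).
- A. Amarilli, S. Labbe, and C. Paperman. 2026. Out-of-order membership in regular languages. *ICALP*. arXiv:2602.13100.
- A. Artale, C. Hampson, R. Kontchakov, A. Mazzullo, and F. Wolter. 2025. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165.
- D. Basin, F. Klaedtke, and E. Zălinescu. 2019. Runtime verification over out-of-order streams. *ACM Trans. Comput. Logic* 21(1), Article 5. arXiv:1909.11593.
- A. Bauer, J.-C. Küster, and G. Vegliach. 2013. From propositional to first-order monitoring. *RV*. arXiv:1303.3645.
- A. Bauer, M. Leucker, and C. Schallhart. 2011. Runtime verification for LTL and TLTL. *ACM Trans. Softw. Eng. Methodol.* 20(4).
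- G. Bruns and P. Godefroid. 2000. Generalized model checking: Reasoning about partial state spaces. *CONCUR*.
- J. R. Büchi. 1962. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*.
- A. Cimatti, T. M. Grosen, K. G. Larsen, S. Tonetta, and M. Zimmermann. 2024. Exploiting assumptions for effective monitoring of real-time properties under partial observability. arXiv:2409.05456.
- M. Cygan et al. 2015. *Parameterized Algorithms*. Springer.
- S. Demri, R. Lazić, and D. Nowak. 2007. On the freeze quantifier in Constraint LTL: Decidability and complexity. *Inf. Comput.* 205(1).
- G. S. Frandsen, P. B. Miltersen, and S. Skyum. 1997. Dynamic word problems. *J. ACM* 44(2).
- S. M. German and A. P. Sistla. 1992. Reasoning about systems with many processes. *J. ACM* 39(3).
- H.-M. Ho, S. N. Krishna, K. Madnani, R. Majumdar, and P. Pandya. 2025. MightyPPL: Verification of MITL with past and Pnueli modalities. arXiv:2510.01490.
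- I. Hodkinson, F. Wolter, and M. Zakharyaschev. 2000. Decidable fragments of first-order temporal logics. *Ann. Pure Appl. Logic* 106.
- H. Kallwies, M. Leucker, C. Sánchez, and T. Scheffel. 2022. Anticipatory recurrent monitoring with uncertainty and assumptions. *RV*.
- F. Klaedtke. 2024. POLIMON: Checking temporal properties over out-of-order streams at runtime. arXiv:2404.15723.
- K. Losemann and W. Martens. 2014. MSO queries on trees: Enumerating answers under updates. *CSL-LICS*.
- J. Ouaknine, A. Rabinovich, and J. Worrell. 2009. Time-bounded verification. *CONCUR*.
- L. Reese, R. C. G. Silva, and D. Traytel. 2024. TimelyMon: A streaming parallel first-order monitor. *RV*.
- V. Ryzhikov, P. A. Wałęga, and M. Zakharyaschev. 2019. Data complexity and rewritability of ontology-mediated queries in metric temporal logic under the event-based semantics. arXiv:1905.12990.
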